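# Robust convex quadratically constrained programs with column-dependent factorized uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb and Iyengar showed that a convex quadratic constraint with matrix $Q=V^TFV$ has a second-order cone (SOC) robust counterpart under factorized uncertainty, where the errors in all columns of $V$ are measured in one ellipsoidal metric. We allow the columns to use different positive definite metrics, and we allow their error radii to be coupled by a polytope. We prove that a list of metrics yields an exact SOC reformulation for all nominal data and radii if and only if every nonnegative combination of the normalized inverse metrics attains its largest eigenvalue at an eigenvector common to all of them. This condition can fail with two factors and two metrics. When it holds, the reformulation is explicit, and it has polynomial size if the normalized matrices commute or if the number of factors or of metrics is fixed. We also exhibit families that satisfy the condition and have semidefinite reformulations of polynomial size, but only exponentially large exact SOC reformulations.

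## 1. Problem formulation

A robust convex quadratically constrained program (QCP) minimizes a linear function of $x\in\mathbf R^n$ subject to finitely many constraints of the form

$$x^TQx+2q^Tx+\gamma\le 0\qquad\text{for all }(Q,q,\gamma)\in\mathcal S, \tag{1}$$

where $Q\succeq0$ throughout the uncertainty set $\mathcal S$. We call a set *SOC representable* if it is an affine image of the solution set of finitely many linear and SOC constraints. The *size* of a representation is the number of linear inequalities plus the sum of the dimensions of the cones. If each constraint (1) defines such a set, the robust QCP is a second-order cone program (SOCP).

Ben-Tal and Nemirovski [3] reduced (1) to a semidefinite program (SDP) under ellipsoidal uncertainty. Goldfarb and Iyengar [9] asked which uncertainty sets lead to an SOCP. Their main result [9, Lemma 4] treats $Q=V^TFV$, with $F$ in a matrix norm ball and the $i$-th column of $V$ in an ellipsoid of radius $\rho_i$. All these ellipsoids have the same shape. This is essential to their proof, which merges the column errors into a single ellipsoid and applies the $\mathcal S$-procedure.

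Several related results have appeared since. Lu [15] replaced the separate ellipsoids by a joint one, again built from a common metric. Ben-Tal and den Hertog [2] obtained SOC reformulations for problems with one or two quadratic constraints and simultaneously diagonalizable forms. Wang and Kılınç-Karzan [20] showed that the SDP relaxation of a quadratic program is SOC representable when its set of convex Lagrange multipliers is polyhedral, and gave further conditions under which the relaxation is exact. Marandi et al. [16] gave inner and outer approximations for constraints that are convex in the uncertain matrix. On the negative side, Fawzi [6] proved that the $3\times3$ semidefinite cone is not SOC representable. General criteria for representability were developed by Averkov [1] and Scheiderer [18, 19]. To our knowledge, none of this work determines when the common shape in [9] can be dropped.

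In this paper we answer that question for positive definite shapes. Theorem 1 gives a necessary and sufficient condition on a list of shapes for all the associated robust constraints to be SOC representable. The condition is strictly weaker than simultaneous diagonalizability, and [9, Lemma 4] corresponds to a list of length one. The necessity statement excludes every exact SOC reformulation, however many auxiliary variables it uses. Theorem 2 shows that the exponential worst-case size of our reformulation cannot be avoided.

Section 2 defines the uncertainty sets and proves both theorems. Section 3 gives two applications, and Section 4 lists some open questions.

## 2. Uncertainty structures

We write $M[v]=v^TMv$. The norm of a vector is the Euclidean norm unless otherwise indicated.

### 2.1. Factorized uncertainty sets with several metrics

Fix $m\times m$ matrices $F_0\succeq0$, $N\succ0$ and $G_1,\dots,G_p\succ0$, and a number $\eta\ge0$. Assign to each column $i=1,\dots,n$ an index $j(i)\in\{1,\dots,p\}$ and a radius $\rho_i\ge0$. Let $\mathcal T=\{\tau\in\mathbf R^n_+:A\tau\le b\}$ be a polytope that contains a strictly positive vector. We consider

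$$\mathcal S=\left\{(Q,q,\gamma_0):\begin{array}{l}
Q=V^TFV,\quad F=F_0+\Delta\succeq0,\quad \Delta=\Delta^T,\quad \|N^{-1/2}\Delta N^{-1/2}\|\le\eta,\\
V=V_0+W\in\mathbf R^{m\times n},\quad G_{j(i)}[W_i]\le\rho_i^2\tau_i\ \ \forall i,\ \text{ for some }\tau\in\mathcal T,\\
q=q_0+\zeta,\quad S[\zeta]\le\delta^2
\end{array}\right\}. \tag{2}$$

Here $W_i$ is the $i$-th column of $W$, $S\succ0$, $\delta\ge0$, and the matrix norm is the spectral or the Frobenius norm.

*Remark 1.* The factorized set of [9] is the case $p=1$, $\mathcal T=[0,1]^n$. A simplex $\mathcal T$ gives a joint ellipsoid for $W$, and other polytopes impose budgets on groups of columns.

Assume that $\bar F=F_0+\eta N\neq0$, since otherwise $Q=0$. Write $\bar F=R^TR$, where $R\in\mathbf R^{d\times m}$ has rank $d$. Define

$$H_j=RG_j^{-1}R^T\succ0,\qquad h_j(z)=\sqrt{H_j[z]},\qquad H(c)=\sum_{j=1}^pc_jH_j,\qquad \Lambda(c)=\lambda_{\max}(H(c)).$$

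A *common eigenvector* is an eigenvector of each of $H_1,\dots,H_p$. Let $\mathbb S$ be the unit sphere of $\mathbf R^d$, and let

$$\mathcal B=\Big\{(y,r)\in\mathbf R^d\times\mathbf R^p_+:\ y^Tz+\sum_{j}r_jh_j(z)\le1\ \ \forall z\in\mathbb S\Big\}. \tag{3}$$

**Theorem 1.** *Fix $F_0,N,\eta$ with $\bar F\ne0$, and $G_1,\dots,G_p\succ0$. The following statements are equivalent.*

*(a) For every $n$ and every choice of the remaining data in (2), the set of $x$ satisfying (1) is SOC representable.*

*(b) The set $\mathcal B$ is SOC representable.*

*(c) On $\mathbf R^p_+$, the function $\Lambda$ is the maximum of finitely many linear functions.*

*(d) For every $c\in\mathbf R^p_+$ there is a common eigenvector $w$ with $H(c)w=\Lambda(c)w$.*

*If they hold, (1) is equivalent to the explicit system (7) below. If they fail, some instance of (1) with $n=d+p$ is not SOC representable.*

*Remark 2.* Condition (d) holds if the $H_j$ commute. For $d=2$ it holds only then, because two symmetric $2\times2$ matrices with a common eigenvector commute. Thus

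$$H_1=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad H_2=\begin{bmatrix}2&1\\1&2\end{bmatrix}$$

produce a robust constraint in four variables that has no SOC reformulation. The $3\times3$ matrices $\mathrm{diag}(4,H_1)$ and $\mathrm{diag}(4,H_2)$ do not commute, but they satisfy (d).

We begin by computing the worst case in (1). As in [9], the maximum of $F[v]$ over the admissible $F$ is $\bar F[v]$. For $v\ne0$ it is attained at $\Delta=\eta Nvv^TN/N[v]$. Next, $\|RVx\|=\max_{z\in\mathbb S}z^TRVx$, and for fixed $z$ and $\tau$ the columns $W_i$ can be optimized separately. Therefore the maximum of $x^TQx$ over $\mathcal S$ is $\phi(x)^2$, where

$$\phi(x)=\max_{z\in\mathbb S,\ \tau\in\mathcal T}\Big\{z^TRV_0x+\sum_{i=1}^n\rho_i|x_i|\sqrt{\tau_i}\,h_{j(i)}(z)\Big\}\ge0. \tag{4}$$

Hence (1) is equivalent to

$$\phi(x)^2+2\delta\|S^{-1/2}x\|+2q_0^Tx+\gamma_0\le0. \tag{5}$$

### 2.2. Reformulation as an SOCP

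Put $M_c=\Lambda(c)I-H(c)\succeq0$. The argument for the first lemma is familiar from the study of polyhedral spectrahedra [17].

**Lemma 1.** *Condition (c) implies (d). It also implies that, for some $c\in\mathbf R^p_+$, each $H_j$ acts on $\ker M_c$ as a multiple of the identity.*

*Proof.* By (c), the orthant is a finite union of closed convex cones with nonempty interior, on each of which $\Lambda$ is linear. Suppose $\Lambda(c)=g^Tc$ on one of them. Let $\bar c$ be an interior point and let $0\ne w\in\ker M_{\bar c}$.

Near $\bar c$, the function $c\mapsto M_c[w]$ is linear and nonnegative, and it vanishes at $\bar c$. It therefore vanishes near $\bar c$. Since $M_c\succeq0$, we get $(g^Tc)w=H(c)w$ for all $c$ near $\bar c$, so $H_jw=g_jw$ for all $j$. This proves the second claim with $c=\bar c$. It also shows that $H(c)w=\Lambda(c)w$ on the whole cone, which proves (d). □

Suppose that (d) holds, and let $\Sigma=\{\sigma\in\mathbf R^p_+:H(\sigma)\preceq I\}$. Common eigenvectors with different eigenvalue vectors $g=(g_1,\dots,g_p)$ are orthogonal, so at most $d$ such vectors $g$ occur, and all are positive. By (d), $\Sigma$ is the polytope defined by $\sigma\ge0$ and the corresponding inequalities $g^T\sigma\le1$.

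Choose matrices $U_1,\dots,U_L$ with $d$ rows, and a polyhedron $\mathcal P\subset\mathbf R^p_+\times\mathbf R^L_+$ that projects onto $\Sigma$, such that

$$I-H(\sigma)=\sum_{l=1}^L\pi_lU_lU_l^T\qquad\text{for all }(\sigma,\pi)\in\mathcal P. \tag{6}$$

We will use two choices.

* In general, let $\sigma^1,\dots,\sigma^L$ be the vertices of $\Sigma$, so that $L\le\binom{d+p}{p}$. Take $U_l=(I-H(\sigma^l))^{1/2}$, and define $\mathcal P$ by $\sigma=\sum_l\pi_l\sigma^l$, $\mathbf 1^T\pi=1$, $\pi\ge0$.
* If the $H_j$ commute, let $L=d$ and let the vectors $U_l$ form a common orthonormal eigenbasis. Define $\mathcal P$ by $\sigma\ge0$ and $\pi_l=1-\sum_j\sigma_jH_j[U_l]\ge0$.

**Lemma 2.** *Suppose that (d) holds and that $U_1,\dots,U_L,\mathcal P$ are as above. Then $x$ satisfies (1) for the set (2) if and only if there exist $(\sigma,\pi)\in\mathcal P$, $s,\beta\in\mathbf R^n$, $t\in\mathbf R^L$, $\mu\ge0$ and vectors $v_1,\dots,v_L$ such that*

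$$\begin{aligned}
&\sigma_j=\sum_{i:\,j(i)=j}s_i\quad(j=1,\dots,p),\qquad RV_0x=\sum_{l=1}^LU_lv_l,\qquad A^T\mu\ge\beta,\\
&\left\|\begin{bmatrix}2\rho_ix_i\\ s_i-\beta_i\end{bmatrix}\right\|\le s_i+\beta_i,\qquad i=1,\dots,n,\\
&\left\|\begin{bmatrix}2v_l\\ \pi_l-t_l\end{bmatrix}\right\|\le\pi_l+t_l,\qquad l=1,\dots,L,\\
&2\delta\|S^{-1/2}x\|\le-b^T\mu-\mathbf 1^Tt-2q_0^Tx-\gamma_0 .
\end{aligned} \tag{7}$$

*Proof.* Put $y=RV_0x$ and $r_i=\rho_i|x_i|$. The second and third lines of (7) say that $s,\beta,\pi,t\ge0$, $r_i^2\le s_i\beta_i$ and $\|v_l\|^2\le\pi_lt_l$. By (5), it suffices to show that the minimum of $b^T\mu+\mathbf 1^Tt$ subject to the first three lines is attained and equals $\phi(x)^2$.

Take a feasible point, and let $z\in\mathbb S$ and $\tau\in\mathcal T$. By the Cauchy–Schwarz inequality and (6),

$$\begin{aligned}
y^Tz+\sum_ir_i\sqrt{\tau_i}\,h_{j(i)}(z)
&\le\sum_l\sqrt{t_l}\sqrt{\pi_l\|U_l^Tz\|^2}+\sum_i\sqrt{\tau_i\beta_i}\sqrt{s_iH_{j(i)}[z]}\\
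&\le\big(\mathbf 1^Tt+\beta^T\tau\big)^{1/2}\big((I-H(\sigma))[z]+H(\sigma)[z]\big)^{1/2}.
\end{aligned}$$

The last factor is $1$, and $\beta^T\tau\le b^T\mu$. Thus $\phi(x)^2\le b^T\mu+\mathbf 1^Tt$.

We now construct a point at which equality holds. Write $\phi=\phi(x)$. If $\phi=0$, then $y=0$ and $r=0$. In this case set all variables other than $\pi$ to zero, and choose $\pi$ with $(0,\pi)\in\mathcal P$.

Suppose $\phi>0$, and let $(z,\tau)$ attain the maximum in (4). If $r_i>0$, then $\tau_i>0$. Otherwise, a step of length $\epsilon$ towards a positive vector of $\mathcal T$ would gain order $\sqrt\epsilon$ and lose only $O(\epsilon)$. Define

$$s_i=\frac{r_i\sqrt{\tau_i}}{\phi\,h_{j(i)}(z)},\qquad \beta_i=\frac{\phi\,r_i\,h_{j(i)}(z)}{\sqrt{\tau_i}}\qquad\text{if }r_i>0,$$

and $s_i=\beta_i=0$ otherwise. Then $s_i\beta_i=r_i^2$. Define $\sigma$ by the first line of (7).

The gradient of the objective of (4) with respect to $\tau$ is $\beta/(2\phi)$, so $\tau$ maximizes the linear function $\beta^T(\cdot)$ over $\mathcal T$. Linear programming duality gives $\mu\ge0$ with $A^T\mu\ge\beta$ and

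$$b^T\mu=\beta^T\tau=\phi\,(\phi-y^Tz).$$

Stationarity on the sphere gives $y+\phi H(\sigma)z=\lambda z$ for some $\lambda$. Taking the inner product with $z$ shows that $\lambda=\phi$. Hence

$$y=\phi\,(I-H(\sigma))z. \tag{8}$$

We claim that $\Lambda(\sigma)\le1$. By (d), there is a unit common eigenvector $w$ with $H(\sigma)w=\Lambda(\sigma)w$. By (8),

$$y^Tw=\phi\,(1-\Lambda(\sigma))\,w^Tz .$$

The reflection $z\mapsto z-2(w^Tz)w$ preserves $\mathbb S$ and every $h_j$, so optimality of $z$ implies $(y^Tw)(w^Tz)\ge0$. This proves the claim if $w^Tz\ne0$.

If $w^Tz=0$, then $y^Tw=0$. The points $z_\epsilon=\sqrt{1-\epsilon}\,z+\sqrt\epsilon\,w$ lie in $\mathbb S$ and satisfy $H_j[z_\epsilon]=(1-\epsilon)H_j[z]+\epsilon H_j[w]$. The right derivative of the objective of (4) along $z_\epsilon$, at $\epsilon=0$, is

$$\tfrac12\big(-y^Tz+\phi H(\sigma)[w]-\phi H(\sigma)[z]\big)=\tfrac12\phi\,(\Lambda(\sigma)-1).$$

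This must be nonpositive, so the claim holds here as well.

Thus $\sigma\in\Sigma$. Choose $\pi$ with $(\sigma,\pi)\in\mathcal P$, and put $v_l=\phi\pi_lU_l^Tz$ and $t_l=\phi^2\pi_l\|U_l^Tz\|^2$. Then $\|v_l\|^2=\pi_lt_l$. By (6) and (8), $\sum_lU_lv_l=y$ and $\mathbf 1^Tt=\phi\,y^Tz$. Therefore $b^T\mu+\mathbf 1^Tt=\phi^2$. □

*Remark 3.* System (7) has $n+L+1$ cone constraints. Its size is polynomial if $d$ or $p$ is fixed, or if the $H_j$ commute. Under (d), the same proof gives an exact SDP of polynomial size in all cases. Drop $\mathcal P,\pi,v,t$, replace $\mathbf 1^Tt$ by a scalar $\theta$, and impose

$$\begin{bmatrix}\theta&y^T\\ y&I-H(\sigma)\end{bmatrix}\succeq0,\qquad y=RV_0x.$$

Indeed, this constraint implies $y^Tz\le\sqrt{\theta\,(I-H(\sigma))[z]}$, and by (8) it holds at the point constructed above with $\theta=\phi\,y^Tz$.

*Remark 4.* The upper bound in the proof is a form of the classical outer ellipsoidal bound for Minkowski sums [13]. The use of (6) follows the standard SOC representation of matrix-fractional functions [14]. For commuting $H_j$ and $\mathcal T=[0,1]^n$, exactness of the bound can also be deduced from the sign-pattern theorem of Kim and Kojima [12]. Lemma 2 establishes exactness under the weaker condition (d).

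### 2.3. Necessity of the eigenvector condition

Conditions (c) and (d) are automatic for $d=1$, so we assume $d\ge2$. An SOC representation of size $k$ can be rewritten using linear equations and at most $k$ affine $2\times2$ semidefinite constraints [4, 6]. We call these constraints *blocks*.

Let $\mathcal L$ be the convex cone of functions on $\mathbb S$ of the form

$$f(z)=t-y^Tz-\sum_jr_jh_j(z),\qquad t\in\mathbf R,\quad y\in\mathbf R^d,\quad r\ge0,$$

and let $\mathcal K$ consist of its nonnegative members. For $c\ge0$ and $\bar z\in\mathbb S$, define

$$f_{c,\bar z}(z)=\tfrac12M_c[z-\bar z]+\tfrac12\sum_jc_j\big(h_j(z)-h_j(\bar z)\big)^2. \tag{9}$$

On $\mathbb S$ this equals $\Lambda(c)-\bar z^TM_cz-\sum_jc_jh_j(\bar z)h_j(z)$. Hence $f_{c,\bar z}\in\mathcal K$.

The next lemma is the factorization theorem of Gouveia, Parrilo and Thomas [11], with semialgebraic factors as in [18, Remark 2.12]. We include the proof to keep track of the number of blocks.

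**Lemma 3.** *If $\mathcal B$ has a representation with $k$ blocks, then there are $2\times2$ positive semidefinite matrices $A_l(f)$ and $B_l(z)$, with $B_l$ semialgebraic in $z$, such that*

$$f(z)=\sum_{l=1}^k\mathrm{Tr}\big(A_l(f)B_l(z)\big)\qquad\text{for all }f\in\mathcal K,\ z\in\mathbb S. \tag{10}$$

*Proof.* Let $\mathcal B$ be the image of $\mathcal Y=\{\omega\in\mathcal A:A_l(\omega)\succeq0,\ l\le k\}$ under an affine map $\omega\mapsto(y(\omega),r(\omega))$. We may take the affine space $\mathcal A$ to be the affine hull of $\mathcal Y$. If $\omega_0$ is in the relative interior of $\mathcal Y$, then the range of $A_l(\omega_0)$ contains that of $A_l(\omega)$ for all $\omega\in\mathcal A$. After restricting the blocks to these ranges, Slater's condition holds.

For $z\in\mathbb S$, the affine function $1-y(\omega)^Tz-\sum_jr_j(\omega)h_j(z)$ has minimum $0$ on $\mathcal Y$, because $(z,0)\in\mathcal B$. By conic duality, it equals $\sum_l\mathrm{Tr}(A_l(\omega)B_l)$ on $\mathcal A$ for some $B_l\succeq0$. The admissible tuples $(z,B_1,\dots,B_k)$ form a semialgebraic set, so the $B_l$ can be chosen semialgebraically in $z$ [5].

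Finally, the inequalities $f(\pm z)\ge0$ show that every nonzero $f\in\mathcal K$ has $t>0$. Thus $f$ is a positive multiple of the function associated with a point of $\mathcal B$. □

Call a matrix *$k$-factorable* if it is a sum of $k$ matrices of the form $(\mathrm{Tr}(A_aB_b))_{a,b}$, with $2\times2$ positive semidefinite $A_a$ and $B_b$. We need two published facts.

**Lemma 4** ([8, Theorem 2.12]; [6, Theorem 3]). *(i) The $k$-factorable matrices of a given format form a closed cone.*

*(ii) Consider a nonnegative matrix with columns indexed by $\theta\in\{1,\dots,J\}$ and rows indexed by the two-element subsets $\{\alpha,\beta\}$ of this set. Suppose that an entry vanishes exactly when $\theta\in\{\alpha,\beta\}$. If $J$ is sufficiently large in terms of $k$, the matrix is not $k$-factorable.*

Part (i) is the case $k=1$ of the cited theorem on matrices of positive semidefinite rank at most two, applied to each summand. The summands are nonnegative, so they remain bounded along a convergent sequence.

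We first prove that (b) implies (c) when at least one common eigenvector exists.

**Lemma 5.** *Suppose that $\mathcal B$ has a representation with $k$ blocks and that $e$ is a unit common eigenvector. Let $\Pi=I-ee^T$. Then there are $Z_1,\dots,Z_k\succeq0$ such that, for every $c\ge0$, the matrix $\Pi M_c\Pi$ is a nonnegative combination of the $Z_l$. Moreover, (c) holds.*

*Proof.* By cell decomposition [5], there is a dense open subset of $\mathbb S$ on which all the $B_l$ in (10) are $C^2$ and have locally constant rank. Fix $\bar z$ in this set. If $f\in\mathcal K$ and $f(\bar z)=0$, then $\mathrm{Tr}(A_l(f)B_l(\bar z))=0$ for every $l$. There are three cases.

* If $B_l(\bar z)=0$, then $B_l$ vanishes near $\bar z$.
* If $B_l(\bar z)$ has rank two, then $A_l(f)=0$.
* If $B_l(\bar z)$ has rank one, then $A_l(f)$ is a nonnegative multiple of $n_ln_l^T$, where $n_l$ spans $\ker B_l(\bar z)$.

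Near $\bar z$, therefore, $f$ is a nonnegative combination of at most $k$ functions $B_l(z)[n_l]$. These functions do not depend on $f$, are nonnegative, and vanish at $\bar z$.

Extend all functions to $\mathbf R^d\setminus\{0\}$ by homogeneity of degree zero, and take Hessians at $\bar z$. We obtain matrices $Z_1(\bar z),\dots,Z_k(\bar z)\succeq0$, which we may take to have trace one, whose conic hull contains the Hessian of every such $f$. With $\Pi_{\bar z}=I-\bar z\bar z^T$, the Hessian of (9) is

$$\Pi_{\bar z}\Big(M_c+\sum_jc_j\nabla h_j(\bar z)\nabla h_j(\bar z)^T\Big)\Pi_{\bar z}. \tag{11}$$

Let $\bar z\to e$ along a sequence for which each $Z_l(\bar z)$ converges, say to $Z_l$. Since $\nabla h_j(e)$ is parallel to $e$, the matrix (11) tends to $\Pi M_c\Pi$. For fixed $c$, its coefficients are bounded because they sum to its trace. Passing to a subsequence proves the first claim.

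The kernel of a nonnegative combination of the $Z_l$ depends only on which coefficients are positive. Since $M_c$ commutes with $\Pi$, only finitely many subspaces $\ker M_c\cap e^\perp$ occur as $c$ varies. Let $\mathcal W$ consist of $e$ and one unit vector from each nonzero subspace of this kind. Each $M_c$ is singular, so either $M_ce=0$ or $\ker M_c\cap e^\perp\ne\{0\}$. Hence $\Lambda(c)=\max_{w\in\mathcal W}\sum_jc_jH_j[w]$ for all $c\ge0$. □

It remains to produce a common eigenvector. We perturb a function (9) by a small multiple of $h_p$ and rescale near one of its zeros. If there is no common eigenvector, the limit has the zero pattern excluded by Lemma 4.

**Lemma 6.** *Suppose that $\mathcal B$ is SOC representable. Let $c\ge0$ satisfy $c_p=0$, and suppose that $H_1,\dots,H_{p-1}$ act on $E=\ker M_c$ as multiples of the identity. Then $E$ contains an eigenvector of $H_p$.*

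*Proof.* If $E=\mathbf R^d$, the claim is immediate. Otherwise, let $U=E^\perp$ and fix a unit vector $z_0\in U$. Write $z\in\mathbb S$ as $z=z_0+v$, where $v=a+u$, $a\in E$ and $u\in U$. Both $a$ and $u$ are affine functions of $z$, and

$$\|a\|^2+\|u\|^2=\|v\|^2=2(1-z_0^Tz)=-2z_0^Tu\le2\|u\|. \tag{12}$$

In particular, $u=0$ only at $z=z_0$. By compactness, the Taylor estimates in Step 1 hold uniformly on $\mathbb S$.

*Step 1: two expansions.* Let $f_0=f_{c,z_0}$. For $j<p$, let $\lambda_j$ be the eigenvalue of $H_j$ on $E$. On $\mathbb S$ we have $h_j(z)^2=\lambda_j+(H_j-\lambda_jI)[z_0+u]$. Thus $h_j(z)-h_j(z_0)$ is a linear function of $u$ up to an error $O(\|u\|^2)$. Also $M_c[v]=M_c[u]$, and $M_c$ is positive definite on $U$. By (9), there are a positive definite operator $D$ on $U$ and a constant $C_0>0$ such that

$$f_0=\tfrac12D[u]+O(\|u\|^3),\qquad f_0\ge C_0\|u\|^2. \tag{13}$$

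Now write $h=h_p$, and set

$$g=\frac{H_pz_0}{h(z_0)^2},\qquad P=\frac1{h(z_0)}\Big(H_p-\frac{H_pz_0z_0^TH_p}{h(z_0)^2}\Big).$$

The matrix $P$ is positive semidefinite, and its kernel is spanned by $z_0$. Let $\kappa>0$ be the maximum of $P[a]$ over unit vectors $a\in E$. Put

$$\Gamma[a]=\kappa\|a\|^2-P[a]\ge0\quad(a\in E),\qquad E_0=\{a\in E:\Gamma[a]=0\}\ne\{0\}.$$

Define $f_1\in\mathcal L$ by

$$f_1(z)=\nabla h(z_0)^Tz+\kappa(1-z_0^Tz)-h(z).$$

We have $h(z)^2=(\nabla h(z_0)^Tz)^2+h(z_0)P[v]$ and $\nabla h(z_0)^Tz=h(z_0)(1+g^Tv)$. It follows that

$$h(z)=\nabla h(z_0)^Tz+\tfrac12P[v]\,(1-g^Tv)+O(\|v\|^4).$$

Using (12), we obtain

$$f_1=\tfrac12\Gamma[a]-u^TPa+\tfrac12P[a]\,g^Ta+O(\|u\|^2).$$

By (12) again, $P[a]=-2\kappa z_0^Tu-\Gamma[a]+O(\|u\|^2)$. Therefore

$$f_1=\tfrac12(1-g^Ta)\Gamma[a]-u^TCa+O(\|u\|^2),\qquad Ca:=\Pi_UPa+\kappa(g^Ta)z_0, \tag{14}$$

where $\Pi_U$ is the orthogonal projection onto $U$.

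Let $\nu$ be the maximum of $D^{-1}[Ca]$ over unit vectors $a\in E_0$, and let $w$ attain it. We will show that $Cw=0$.

*Step 2: a family of nonnegative functions.* Fix $\varrho>0$ and $\bar u\in U$. For $\epsilon>0$, define $f_\epsilon\in\mathcal L$ by

$$f_\epsilon=f_0+\epsilon\varrho f_1+\epsilon^2\varrho^2\nu(1-z_0^Tz)-\epsilon^2\bar u^TDu+\epsilon^3\varrho\,\bar u^TCa+\tfrac12\epsilon^4D[\bar u].$$

Write $u=\epsilon^2\hat u$ and $a=\epsilon\hat a$. By (12), $\hat a$ is bounded whenever $\hat u$ is. Uniformly for bounded $\hat u$, (12)–(14) give

$$\epsilon^{-4}f_\epsilon=\Psi(\hat u,\hat a)+\frac{\varrho}{2\epsilon}(1-\epsilon g^T\hat a)\Gamma[\hat a]+O(\epsilon), \tag{15}$$

where

$$\Psi(\hat u,\hat a)=\tfrac12D\big[\hat u-\bar u-\varrho D^{-1}C\hat a\big]+\tfrac12\varrho^2\big(\nu\|\hat a\|^2-D^{-1}[C\hat a]\big).$$

By the choice of $\nu$, we have $\Psi\ge0$ on $U\times E_0$.

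We claim that $m_\epsilon:=\max\{0,-\min_{\mathbb S}f_\epsilon\}=o(\epsilon^4)$. Since $\Gamma\ge0$, (12)–(14) give a constant $C_1$ such that, on all of $\mathbb S$,

$$f_\epsilon\ge C_0\|u\|^2-C_1\big(\epsilon\|u\|^{3/2}+\epsilon^2\|u\|+\epsilon^3\|u\|^{1/2}\big).$$

Hence $(\hat u,\hat a)$ is bounded, independently of $\epsilon$, at points where $f_\epsilon<0$.

Suppose the claim fails. Then there are $\epsilon\to0$ and corresponding points at which $\epsilon^{-4}f_\epsilon$ stays below a negative constant and $(\hat u,\hat a)$ converges. The middle term of (15) is then bounded above and eventually nonnegative. This forces the limit of $\hat a$ to lie in $E_0$. But then (15) gives $\liminf\epsilon^{-4}f_\epsilon\ge0$, a contradiction.

Thus $\tilde f_\epsilon=\epsilon^{-4}(f_\epsilon+m_\epsilon)$ belongs to $\mathcal K$ and differs from $\epsilon^{-4}f_\epsilon$ by $o(1)$.

*Step 3: the limiting matrix.* Write

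$$\ell:=D^{-1}Cw=\xi-\tfrac12\psi z_0,\qquad \xi\in U\cap z_0^\perp,\quad\psi\in\mathbf R.$$

Fix an integer $J$ and a real number $\chi\ne0$. For $\theta=1,\dots,J$ and small $\epsilon$, consider the points

$$z_\epsilon(\theta)=\epsilon\chi\theta\,w+\epsilon^2\chi\theta^2\xi+\sqrt{1-\epsilon^2\chi^2\theta^2-\epsilon^4\chi^2\theta^4\|\xi\|^2}\;z_0\in\mathbb S .$$

At these points $\hat a=\chi\theta w\in E_0$ and $\hat u\to\chi\theta^2\xi-\frac12\chi^2\theta^2z_0$.

For $1\le\alpha<\beta\le J$, apply Step 2 with $\varrho=\alpha+\beta$ and $\bar u=-\chi\alpha\beta\,\ell$. The second term of $\Psi$ vanishes on multiples of $w$, so (15) yields

$$\lim_{\epsilon\to0}\tilde f_\epsilon(z_\epsilon(\theta))=\frac{\chi^2}{2}\,D\Big[(\theta-\alpha)(\theta-\beta)\,\ell+\tfrac12(\psi-\chi)\theta^2z_0\Big]. \tag{16}$$

Let $\mathcal B$ have a representation with $k$ blocks. By Lemmas 3 and 4(i), the matrix (16), with rows $\{\alpha,\beta\}$ and columns $\theta$, is $k$-factorable. Divide it by $\chi^2/2$ and let $\chi\to\psi$ through nonzero values. By Lemma 4(i), the matrix with entries

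$$D[\ell]\,(\theta-\alpha)^2(\theta-\beta)^2$$

is $k$-factorable for every $J$. Lemma 4(ii) now implies that $\ell=0$, that is, $Cw=0$.

*Step 4: the eigenvector.* Since $Pz_0=0$, the two terms defining $Cw$ in (14) are orthogonal. Hence $g^Tw=0$ and $\Pi_UPw=0$. Since $w\in E_0$, the projection of $Pw$ onto $E$ is $\kappa w$, so $Pw=\kappa w$. Finally, $g^Tw=0$ gives $Pw=H_pw/h(z_0)$. Therefore $w\in E$ is an eigenvector of $H_p$. □

*Proof of Theorem 1.* Lemmas 1 and 2 give (c) ⇒ (d) ⇒ (a).

For (a) ⇒ (b), take $n=d+p$, $\mathcal T=[0,1]^n$, $V_0=[R^T(RR^T)^{-1},\,0]$, $q_0=0$, $\delta=0$ and $\gamma_0=-1$. Let $\rho_i=0$ for $i\le d$, and give column $d+j$ the metric $G_j$ and radius $1$. Write $x=(y,r)$. By (4) and (5), the intersection of the robust feasible set with $\{r\ge0\}$ is $\mathcal B$. In particular, this instance is not SOC representable when (b) fails.

We prove (b) ⇒ (c) by induction on $p$. For $p=1$, the function $\Lambda$ is linear on $\mathbf R_+$. Let $p\ge2$. The section $r_p=0$ of $\mathcal B$ is the set (3) for $H_1,\dots,H_{p-1}$, and it is SOC representable. By induction and Lemma 1, there is a vector $c$ satisfying the hypotheses of Lemma 6. That lemma provides a common eigenvector of $H_1,\dots,H_p$, and Lemma 5 then gives (c). □

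### 2.4. Size of the reformulation

Under (d), system (7) gives a representation of $\mathcal B$ of size $2^{O(d+p)}$. We now show that this is optimal in the worst case, up to the constant in the exponent.

**Theorem 2.** *There is an absolute constant $\kappa_0>0$ with the following property. For every $p\ge1$ there are positive definite matrices $H_1,\dots,H_p$ of order $3p$ that satisfy (d), and for which every SOC representation of $\mathcal B$ has size at least $\frac12\exp(\kappa_0p)$.*

These matrices arise from (2) with $F_0=I$, $\eta=0$ and $G_j=H_j^{-1}$. By Remark 3, the same sets $\mathcal B$ have SDP representations of polynomial size. The proof combines Lemma 5 with an averaging argument of the kind used for polyhedral approximations of the semidefinite cone [7].

*Proof.* There are $p\times p$ matrices $T_1,\dots,T_p$ with entries $\pm1$ such that $|\sum_jc_j\,a^TT_jb|\le9\sqrt p$ for all unit vectors $a,b,c$. This is a case of the Kahane–Salem–Zygmund inequality, and it can be checked as follows. Choose the signs independently and uniformly. By Hoeffding's inequality, a fixed triple gives a value exceeding $\sqrt{17p}$ in absolute value with probability at most $2e^{-17p/2}$. The unit sphere has a $\frac16$-net with at most $13^p$ points, and $2\cdot13^{3p}e^{-17p/2}<1$. The maximum over all triples is at most twice the maximum over triples from the net.

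Define

$$K_j=\frac1{9p}\begin{bmatrix}0&T_j\\T_j^T&0\end{bmatrix},\qquad K(c)=\sum_jc_jK_j,\qquad H_j=2I+\mathrm{diag}(e_je_j^T,\,K_j),$$

where $e_j$ is the $j$-th coordinate vector of $\mathbf R^p$. Then $\mathrm{Tr}\,K_j=0$, $\mathrm{Tr}\,K_j^2=2/81$, and in the spectral norm

$$\|K(c)\|\le\|c\|/\sqrt p\le\|c\|_\infty . \tag{17}$$

Hence $H_j\succ0$, and $\Lambda(c)=2\cdot\mathbf 1^Tc+\|c\|_\infty$ for $c\ge0$. This eigenvalue is attained at one of the first $p$ coordinate vectors, all of which are common eigenvectors. Thus (d) holds.

Suppose that $\mathcal B$ has a representation with $k$ blocks. Apply Lemma 5 with $e$ equal to the first coordinate vector, and take lower right $2p\times2p$ submatrices. We obtain at most $k$ matrices $Y_l\succeq0$ of trace one such that, for every nonzero $c\in\{0,1\}^p$,

$$I-K(c)=\sum_l\alpha_l(c)Y_l,\qquad \alpha_l(c)\ge0,\qquad\sum_l\alpha_l(c)=2p .$$

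Let $\xi\in\{\pm1\}^p$ and $c=(\mathbf 1+\xi)/2$. Taking the trace inner product with $-K(\xi)$ gives

$$\mathrm{Tr}\big(K(c)K(\xi)\big)\le2p\,\max_l\big|\mathrm{Tr}(Y_lK(\xi))\big|. \tag{18}$$

This inequality also holds when $c=0$.

Now average over $\xi$. The left side of (18) has mean $\frac12\sum_j\mathrm{Tr}\,K_j^2=p/81$. By (17), each vector $(\mathrm{Tr}(Y_lK_j))_{j}$ has norm at most $p^{-1/2}$. The maximal inequality for Rademacher sums therefore bounds the mean of the right side by $2p\sqrt{2\ln(2k)/p}$. Consequently $\ln(2k)\ge p/(8\cdot81^2)$. □

## 3. Applications

### 3.1. Portfolio selection with unequal return histories

In the factor model of [9, 10], the column $V_i$ contains the factor loadings of asset $i$. Its confidence ellipsoid comes from a regression. The metric is the centered Gram matrix of the factor returns over the periods in which the asset was observed. A common metric therefore reflects a common observation window.

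Suppose instead that there is a long window and a short window, with Gram matrices $G_1,G_2\succ0$. Let $F_0$ be the sample factor covariance over the long window, and let $N=F_0$. Then $\bar F$ is a multiple of $G_1$, so $H_1$ is a multiple of the identity and commutes with $H_2$. By Lemma 2, a bound on the worst-case factor variance is equivalent to linear constraints and $n+m$ three-dimensional cone constraints. No relation between $G_1$ and $G_2$ is required.

A third window can change the picture. With two factors, Theorem 1 shows that an SOC reformulation exists for all nominal data and radii precisely when $H_2$ and $H_3$ commute.

### 3.2. Least squares with entrywise error scales

Consider minimizing the worst case of $\|(V_0+W)x-y_0\|^2$. Suppose that entry $(l,i)$ of the data matrix has its own error scale $\omega_{li}>0$, and that

$$\sum_{l=1}^mW_{li}^2/\omega_{li}^2\le\rho_i^2\tau_i,\qquad i=1,\dots,n,\qquad\tau\in\mathcal T.$$

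Append $y_0$ as an error-free column whose coefficient is fixed at $-1$. The model then has the form (2), with $F=I$ and one diagonal metric for each column. These metrics commute, so Lemma 2 gives an exact SOCP with $O(m+n)$ three-dimensional cones for arbitrary positive scales. Lemma 4 of [9] applies directly only when $\mathcal T$ is a box and the matrix $(\omega_{li})$ has rank one.

## 4. Conclusion

For positive definite metrics, the SOCP reformulation of factorized uncertainty in [9] extends to a list of metrics exactly when the eigenvector condition (d) holds. Under that condition the error radii may also be coupled by a polytope. The resulting SOCP has polynomial size in the cases listed in Remark 3, and Theorem 2 shows that exponential size is sometimes necessary.

Theorem 1 classifies lists of metrics. When (d) fails, particular nominal data or particular polytopes $\mathcal T$ may still give SOC representable constraints. Our proof of necessity uses positive definiteness, and we have not classified degenerate error ellipsoids. We also leave open which lists violating (d) admit an exact SDP reformulation.
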